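# The Price of Underfitting: An Exact Cutoff for the Non-Splitting Property of k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stepwise estimators of the number $K$ of mixture components run k-means with $m<K$ cells. Their analysis rests on the Non-Splitting Property (NSP): true clusters may be merged, but none is cut. We ask how much separation this requires. For equal Gaussian clusters we find the exact worst-case cutoff for all fixed $2\le m<K$ and every dimension $p\ge K-m$. When $p=o(n\log n)$ it is $\Delta^2=2\Gamma\sigma^2\log n$, with $\Gamma=16,\ 16+8\sqrt3,\ 96,\dots$ for $K-m=1,2,3,\dots$. Exact recovery needs only $\Gamma=4$. Thus one missing cell quadruples the required signal-to-noise ratio, and $\Gamma$ grows like $(K-m)^3$. The same constants give the cutoff under sub-exponential noise. We also prove a model-free criterion for the NSP and apply it to spectral clustering.

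**Keywords:** Mixture Models, k-Means, Non-Splitting Property, Underfitting, Phase Transition.

## 1 Introduction

A procedure that tries $m=1,2,\dots$ clusters in turn spends all but its last step with too few. Jin et al. (2022) handled these steps, in their Stepwise Goodness-of-Fit (StGoF) method for networks, by showing that underfitted k-means returns unions of true clusters. The manuscript *A Stepwise Goodness-of-Fit Method for Estimating the Number of Components in Sub-Exponential Mixtures*, cited below as SGF, carries this argument over to mixtures. Both works rely on Theorem 4.1 of Jin et al., whose constant is unspecified, and both use one signal condition for all $m\le K$. Is keeping clusters intact really no harder than recovering them?

For $m=K$ the picture is sharp. Extending the two-component result of Ndaoud (2022), Chen and Yang (2021) showed that the cutoff for exact recovery of equal Gaussian clusters is

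$$\Delta^2=4\sigma^2\Big(1+\sqrt{1+\tfrac{Kp}{n\log n}}\Big)\log n. \tag{1}$$

For $m>K$, Zhang and Amini (2021) give conditions under which k-means refines the true partition. We know of no sharp result for $m<K$. In that case the cell boundaries no longer bisect pairs of true centres, and one must determine how close to a centre they can pass.

The closest geometric work is Telgarsky and Vattani (2010), who showed that the reassignment test of Hartigan (1975) keeps data away from cell boundaries. Our inequality (S.2) is that test applied to a group of points. We also use the merging argument of Ostrovsky et al. (2012) to separate centroids.

Our contributions are as follows.

- We solve the extremal problem for the distance between a centre and a cell boundary (Theorem 1). The answer depends on the parity of $K-m$.
- We derive the NSP threshold for a given configuration (Theorem 2), extend (1) to every $2\le m<K$ (Theorem 3), and find the sub-exponential cutoff (Theorem 4).
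- We prove a criterion valid for arbitrary data (Theorem 5). It removes a hypothesis from the theorem of Jin et al. and gives its constant the optimal dependence on the cluster proportions.

**Organization.** Section 2 defines the problem and Section 3 states the results. Section 4 evaluates the constants, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\sigma_m(\cdot)$ for the $m$-th singular value, and $\mathbf 1_S$ for the indicator vector of $S$. Positive constants $c,C$ do not depend on $n$. "With high probability" means with probability tending to one.

## 2 Model and Methodology

We observe $X_i=\theta_{z_i}+\epsilon_i\in\mathbb R^p$ for $i\le n$, or $X=P+E$ in matrix form. The clusters are $C_k=\{i:z_i=k\}$ for $k\le K$, with weights $w_k=|C_k|/n$. The separation is $\Delta=\min_{k\ne l}\|\theta_k-\theta_l\|>0$. The centres and $p$ may vary with $n$.

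**Assumption 1.** *The integers $2\le m\le K$ are fixed, and all $w_k\ge\alpha_0$ for a fixed $\alpha_0>0$.*

We consider two alternative noise models.

**Assumption 2.** *The $\epsilon_{ij}$ are independent $N(0,\sigma^2)$ variables, and $p$ is arbitrary.*

**Assumption 3.** *The $\epsilon_{ij}$ are independent and centred, with $\mathbb Ee^{|\epsilon_{ij}|/\sigma}\le2$, and $p=O(n)$. Their laws may all differ.*

An *$m$-means solution* is a partition of the data into $m$ nonempty cells that minimises the mean squared distance to the cell means. The NSP *holds* if every solution keeps each $C_k$ inside one cell. It *fails* if no solution does.

A *grouping* $\pi$ is a partition of the centres into $m$ nonempty groups. Its cost is $J(\pi)=\sum_kw_k\|\theta_k-c_{\pi(k)}\|^2$, where $c_{\pi(k)}$ is the weighted centroid of the group of $k$. Let $J_m$ be the least cost. Giving the costliest centre its own group shows that

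$$J_m\le(1-1/K)J_{m-1}. \tag{2}$$

Let $\mathcal O_\eta$ be the set of groupings with $J(\pi)\le J_m+\eta J_{m-1}$.

A *triple* $(k,A,B)$ of $\pi$ consists of two different groups and a centre $k\in A$. If the groups have centroids $a,b$, put

$$D=\|a-b\|,\qquad \gamma=\frac{\|\theta_k-b\|^2-\|\theta_k-a\|^2}{2D}.$$

The *margin* $\gamma$ is the signed distance from $\theta_k$ to the bisector of $a$ and $b$.

Two groups together contain at most $L=K-m+2$ centres. Define $\Gamma_\ell=\lambda_\ell^2\delta_\ell$, where $(\lambda_2,\delta_2)=(1,4)$ and

$$
(\lambda_\ell,\delta_\ell)=
\begin{cases}
\big(\sqrt{\ell^2-1},\ \ \ell-1\big), & \ell\ge3\text{ odd},\\[4pt]
\Big(\dfrac{\ell+\sqrt{\ell^2-4}}2,\ \ \dfrac{\ell}{\ell-2}\Big(\ell-4+\dfrac{\ell}{\lambda_\ell}\Big)\Big), & \ell\ge4\text{ even}.
\end{cases}
$$

Thus $\Gamma_\ell=(\ell-1)^2(\ell+1)$ for odd $\ell$, and $\Gamma_\ell\sim\ell^3$ in general.

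## 3 Theoretical Guarantee

We begin with the noiseless problem.

**Theorem 1 (Smallest margin).** *Let $2\le m<K$, and consider any triple of an optimal grouping. Then $\gamma>0$, and the following hold.*

*(a) For equal weights, $\Delta^2/\gamma^2\le\Gamma_L$. The constant is best possible in every dimension $p\ge K-m$.*

*(b) For weights at least $\alpha_0$,*
$$\frac{\Delta^2}{\gamma^2}\le\frac{K-m+\alpha_0}{\alpha_0^2(1-\alpha_0)}.$$

**Remark 1.** Take $m=2$ and three equally spaced collinear centres, with weight $\alpha_0$ in the middle and equal weights outside. Then $\Delta^2/\gamma^2=(1+\alpha_0)^2/\alpha_0^2$, which matches (b) up to the factor $1-\alpha_0^2$. When $m=K$, all margins are at least $\Delta/2$ whatever the weights.

For a triple whose groups contain $n_A$ and $n_B$ observations, set

$$\rho=\frac{\gamma D}{\sigma\sqrt{D^2+\sigma^2p\,(n_A^{-1}+n_B^{-1})}}.$$

**Theorem 2 (A given configuration).** *Let Assumption 1 hold, and fix $\varepsilon\in(0,1)$ and $0<\eta\le\alpha_0^2/K$. Suppose that $J_{m-1}/\{\sigma^2(1+\sqrt{p/n})\}\to\infty$. With high probability:*

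*(a) Under Assumption 2, the NSP holds if all triples of all $\pi\in\mathcal O_\eta$ have $\rho\ge(1+\varepsilon)\sqrt{2\log n}$.*

*(b) Under Assumption 2, the NSP fails if each $\pi\in\mathcal O_\eta$ has a triple with $\rho\le(1-\varepsilon)\sqrt{2\log n}$.*

*(c) Under Assumption 3, the NSP holds if all triples of all $\pi\in\mathcal O_\eta$ have $\gamma\ge(1+\varepsilon)\sigma\log n$.*

These two theorems lead to our main result.

**Theorem 3 (Gaussian cutoff).** *Fix $2\le m<K$ and $\varepsilon\in(0,1)$. Suppose the clusters have equal sizes and Assumption 2 holds. Put*

$$\overline\Delta_m^{\,2}=\Gamma_L\,\sigma^2\left(1+\sqrt{1+\frac{2Kp}{L\lambda_L^2\,n\log n}}\right)\log n .$$

*(a) If $\Delta^2\ge(1+\varepsilon)\overline\Delta_m^{\,2}$, the NSP holds with high probability.*

*(b) If $p\ge K-m$, there are centres with $\Delta^2=(1-\varepsilon)\overline\Delta_m^{\,2}$ for which it fails with high probability.*

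At $L=2$ the formula reduces to (1), and for $L\ge3$ it is larger. There are therefore mixtures that $K$-means recovers without error while $m$-means cuts a cluster.

**Theorem 4 (Sub-exponential cutoff).** *Fix $2\le m<K$ and $\varepsilon\in(0,1)$. Suppose the clusters have equal sizes and $p=O(n)$.*

*(a) Under Assumption 3, if $\Delta\ge(1+\varepsilon)\sqrt{\Gamma_L}\,\sigma\log n$, the NSP holds with high probability.*

*(b) If $p\ge K-m$, there are centres with $\Delta=(1-\varepsilon)\sqrt{\Gamma_L}\,\sigma\log n$, and i.i.d. noise satisfying Assumption 3, for which it fails with high probability.*

The next result needs no model, so it applies to any embedding of the data.

**Theorem 5 (Arbitrary data).** *Let $\widehat J_m$ be the optimal $m$-means cost of points $y_1,\dots,y_n$. If an $m$-means solution splits a set $S\subseteq\{1,\dots,n\}$, then*

$$\operatorname{diam}\{y_i:i\in S\}\ \ge\ \frac{|S|}{n}\sqrt{\widehat J_{m-1}-\widehat J_m}.$$

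**Corollary 1.** *Suppose all $w_k\ge\alpha_0$, and some $m$ centres are pairwise at least $d_m>0$ apart. If $\max_i\|y_i-\theta_{z_i}\|\le\frac15\alpha_0^{3/2}d_m$, the NSP holds for the $y_i$. The exponent $3/2$ cannot be lowered.*

One may take $d_m$ to be the bottom-up pruning distance of Jin et al. Their Theorem 4.1 (Theorem S.2 of SGF) also assumes $\max_k\|\theta_k\|\le C_0d_m$, and its constant depends on $(\alpha_0,C_0,m)$. Corollary 1 needs no $C_0$, and its constant is free of $m$.

Finally we treat the clustering step used in SGF.

**Corollary 2.** *Under Assumptions 1 and 3, suppose that $\sigma_m(P)\ge12K^{3/2}\alpha_0^{-1}\sigma\sqrt n\log n$. With high probability, the NSP holds for $m$-means on the rows of the top $m$ left singular vectors of $X$.*

SGF assumes $\Delta=\omega(\sigma\sqrt n)$ and $\sigma_K(P)=\omega(\sigma(\sqrt n+\sqrt p))$. Our condition has an extra logarithm, but it involves only $\sigma_m(P)$ and requires no eigengap.

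## 4 Numerical Studies

The table evaluates our formulas and involves no simulation. Its last two rows give the limiting ratio of $\overline\Delta_m^{\,2}$ to the exact recovery cutoff (1).

| $K-m$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\Gamma_L$ | 4 | 16 | $16+8\sqrt3$ | 96 | $78+54\sqrt2$ | 288 |
| $p\ll n\log n$ | 1 | 4 | 7.46 | 24 | 38.6 | 72 |
| $p\gg n\log n$ | 1 | 1.15 | 1.41 | 3.10 | 3.82 | 5.55 |

For $(K,m)=(5,2)$, an extremal configuration is a slightly stretched tetrahedron together with its centre:

$$0,\qquad \big(-\sqrt{3/2},\,\pm\sqrt{5/2},\,0\big),\qquad \big(\sqrt{3/2},\,0,\,\pm\sqrt{5/2}\big).$$

Here $\Delta=2$, yet an optimal boundary passes at distance $1/\sqrt{24}$ from the origin.

## 5 Discussion

In the worst case, the most demanding step of a stepwise procedure is $m=2$. For moderate $p$ and large $K$, it needs about $K^3/4$ times the squared separation needed at $m=K$.

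This is a statement about k-means, and it does not imply that $K$ is hard to estimate. Our cutoffs concern global minimisers on the rows of $X$, with $K$ fixed. For the singular-vector embedding we have proved only a sufficient condition.

## References

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67:4223–4238.

Hartigan, J. A. (1975). *Clustering Algorithms*. Wiley.

Jin, J., Ke, Z. T., Luo, S., and Wang, M. (2022). Optimal estimation of the number of communities. *Journal of the American Statistical Association*, 118:2101–2116.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133:1273–1282.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50(4).

Ostrovsky, R., Rabani, Y., Schulman, L. J., and Swamy, C. (2012). The effectiveness of Lloyd-type methods for the k-means problem. *Journal of the ACM*, 59(6).

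SGF. A stepwise goodness-of-fit method for estimating the number of components in sub-exponential mixtures. Manuscript.

Telgarsky, M. and Vattani, A. (2010). Hartigan's method: k-means clustering without Voronoi. *AISTATS*, PMLR 9:820–827.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, A. Y. and Zhou, H. H. (2022). Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855.

Zhang, L. and Amini, A. A. (2021). Label consistency in overfitted generalized k-means. *NeurIPS*.

# Supplementary Material

## S.1 Proof of Theorem 1

Any two groups $A,B$ of an optimal grouping form an optimal split of their union, and $D>0$ by (2). We first study such a split.

Rescale the weights on $A\cup B$ to sum to one, and put the mean at the origin. For a subset $T$ of weight $\tau$, let $\Sigma(T)$ be the weighted sum of its points. Splitting off $T$ lowers the cost by $\|\Sigma(T)\|^2/\{\tau(1-\tau)\}$. If $B$ has weight $t$, the optimal gain is $G=t(1-t)D^2$. Rescale lengths so that $G=1$. Optimality then says that

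$$\|\Sigma(T)\|^2\le\tau(1-\tau)\quad\text{for all }T,\text{ with equality for }T=B. \tag{S.1}$$

Write $f=\sqrt{t(1-t)}$ and $\Sigma(B)=fe$, where $\|e\|=1$. Then $b=fe/t$, $a=-fe/(1-t)$ and $D=1/f$. The margin $\gamma$ of a point $x$ satisfies

$$2f\gamma=1-2t-2f\langle x,e\rangle.$$

Let $T\subseteq A$ have weight $w>0$ and mean $x$. Applying (S.1) to $B\cup T$ gives

$$f^2+2fw\langle x,e\rangle+w^2\|x\|^2\le f^2+w(1-2t)-w^2,$$

that is,

$$2f\gamma\ge w(1+\|x\|^2). \tag{S.2}$$

In particular $\gamma\ge wD/2>0$, an inequality that does not depend on the scale.

*Part (b).* Let $x\in A$ be a centre with rescaled weight $w\ge\alpha_0$, and put $d=K-m\ge1$. There are at most $d+1$ other centres $x_l$ in $A\cup B$. By (S.1), each has $w_l\|x_l\|^2\le1-w_l$. Since $\sum_lw_lx_l=-wx$,

$$(1-w)\Delta^2\le\sum_lw_l\|x_l-x\|^2\le d+w+(1+w)\|x\|^2\le(d+w)\Big(\frac{2f\gamma}w\Big)^2.$$

The function $\phi(w)=(d+w)/\{w^2(1-w)\}$ decreases on $(0,1/2]$. If $w\le1/2$, then $4f^2\le1$ gives $\Delta^2/\gamma^2\le\phi(w)$. If $w>1/2$, then $f^2\le w(1-w)$ gives $\Delta^2/\gamma^2\le4(d+w)/w\le\phi(1/2)$. Both bounds are at most $\phi(\alpha_0)$.

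*Part (a).* We use two lemmas, proved in the next sections.

**Lemma S.1.** *Let $(A,B)$ be an optimal split, with $D>0$, of $\ell\ge2$ equally weighted points, not necessarily distinct. If $x\in A$ has margin $\gamma$ and is at distance at least $\Delta\ge0$ from the other points, then*

$$\Delta^2/\gamma^2\le\Gamma_\ell,\qquad \Delta^4/(G\gamma^2)\le\Gamma_\ell\delta_\ell.$$

**Lemma S.2.** *Let $2\le m<K$ and $\varepsilon>0$. There are $K$ equally weighted centres in $\mathbb R^{K-m}$ whose optimal grouping is unique and has a triple with $|A|+|B|=L$, with $b-a$ a positive multiple of the first basis vector, and with*

$$\Delta^2/\gamma^2\ge(1-\varepsilon)\Gamma_L,\qquad \Delta^4/(G\gamma^2)\ge(1-\varepsilon)\Gamma_L\delta_L.$$

For $\ell\ge3$ we have $\ell^2-4\le\lambda_\ell^2\le\ell^2$ and $\ell-2\le\delta_\ell\le\ell-1$. For even $\ell$, the second statement follows from $\ell/\lambda_\ell=1+\lambda_\ell^{-2}$. Hence $\lambda_\ell^2/\ell$ and $\delta_\ell$ are nondecreasing for $\ell\ge3$. After checking $\ell=2$ directly, we see that $\Gamma_\ell$ and $\Gamma_\ell\delta_\ell/\ell$ are nondecreasing for $\ell\ge2$.

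With $\ell=|A|+|B|\le L$, Lemma S.1 therefore gives

$$\frac{\Delta^2}{\gamma^2}\le\Gamma_L,\qquad\frac{\Delta^4}{\ell G\gamma^2}\le\frac{\Gamma_L\delta_L}{L}. \tag{S.3}$$

Lemma S.2 gives sharpness. ∎

## S.2 Proof of Lemma S.1

Keep the normalisation $G=1$. Let $j=|B|$, $i=\ell-1-j$ and $Y=2\ell f\gamma$. By (S.2) and the definitions,

$$Y\ge1+\|x\|^2,\qquad \gamma^{-2}=\frac{4j(\ell-j)}{Y^2},\qquad 2\ell f\langle x,e\rangle=\ell-2j-Y.$$

By (S.1) for singletons, every point has squared norm at most $\ell-1$.

Average the squared distance from $x$ over $B$, whose mean is $\ell fe/j$. This gives

$$\Delta^2\le\ell-1+\|x\|^2-(\ell-2j-Y)/j.$$

If $i\ge1$, average instead over $A\setminus\{x\}$, whose mean is $-(\ell fe+x)/i$. This gives

$$\Delta^2\le\ell-1+\|x\|^2+(\ell-2j-Y+2\|x\|^2)/i.$$

After substituting $\|x\|^2\le Y-1$, the two bounds take the same form:

$$\Delta^2\le F_r(Y):=\ell+Y-\frac{\ell-Y}{r},\qquad r\in\{i,j\}\setminus\{0\}. \tag{S.4}$$

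We must show that $\Delta^{2s}/\gamma^2\le\lambda_\ell^2\delta_\ell^s$ for $s=1,2$. The left side is at most $4j(\ell-j)F_r(Y)^s/Y^2$. Since $F_r$ is affine with nonnegative coefficients, this expression is nonincreasing in $Y$. We may therefore replace $Y$ by any positive lower bound.

*Case 1: $i\ge1$ and $\ell$ is odd.* Use $Y\ge1$ and $r=\min(i,j)\le(\ell-1)/2$. Then $4j(\ell-j)\le\ell^2-1=\lambda_\ell^2$ and $F_r(1)\le\ell-1=\delta_\ell$.

*Case 2: $i\ge1$, $\ell$ is even and $j\ne\ell/2$.* Use $Y\ge1$ and $r=\min(i,j)\le(\ell-2)/2$. Then $4j(\ell-j)\le\ell^2-4\le\lambda_\ell^2$ and $F_r(1)\le\ell(\ell-3)/(\ell-2)\le\delta_\ell$.

*Case 3: $i\ge1$ and $j=\ell/2$.* Now $\langle x,e\rangle=-\gamma$ and $Y=\ell\gamma$. Thus $\ell\gamma\ge1+\gamma^2$, which forces $\gamma\ge1/\lambda_\ell$. At $Y=\ell/\lambda_\ell$ we have $4j(\ell-j)/Y^2=\lambda_\ell^2$ and $F_i(Y)=\delta_\ell$.

*Case 4: $i=0$.* Here $\gamma=D/2$, so $Y=\ell$ and $\Delta^2\le2\ell$. Hence

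$$\Delta^2/\gamma^2\le8(\ell-1)/\ell\le\Gamma_\ell,\qquad \Delta^4/\gamma^2\le16(\ell-1).$$

The quantity $\Gamma_\ell\delta_\ell$ equals $16,32,64$ for $\ell=2,3,4$, and is at least $(\ell^2-4)(\ell-2)^2$ afterwards. So it is always at least $16(\ell-1)$. ∎

## S.3 Proof of Lemma S.2

Let $j=\lfloor L/2\rfloor$ and $i=L-1-j\ge1$. Consider a centred regular simplex with $L$ vertices of squared norm $L-1$. Distinct vertices have inner product $-1$, and a sum of $r$ vertices has squared norm $r(L-r)$.

Take $i$ vertices $u_1,\dots,u_i$ from one copy and $j$ vertices $v_1,\dots,v_j$ from another. Let $e$ be the first basis vector. Position the two families so that

$$\sum u_l=-\sqrt{i(L-i)}\,e,\qquad\sum v_l=\sqrt{j(L-j)}\,e,$$

and so that their components perpendicular to $e$ lie in orthogonal subspaces. This takes $1+(i-1)+(j-1)=K-m$ dimensions. Add the point $x=-\sum u_l-\sum v_l$. Set $A=\{x,u_1,\dots,u_i\}$ and $B=\{v_1,\dots,v_j\}$.

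*Optimality.* We have $\langle u_l,v_{l'}\rangle=-\sqrt{(L-i)(L-j)/(ij)}\le-1$. So any $r$ points other than $x$ have a sum of squared norm at most $r(L-r)$. Every split has a side that avoids $x$, and hence (S.1) holds. Equality holds for $B$ and for $A\setminus\{x\}$. Thus $(A,B)$ is optimal, $G=1$, and (S.2) is an equality for $x$.

*Distances.* Squared distances between points other than $x$ are at least $2L>\delta_L$. Every step leading to (S.4) is now an equality, so the squared distances from $x$ are $F_i(Y)$ and $F_j(Y)$.

- If $L$ is odd, then $x=0$ and $Y=1$. Both squared distances equal $\delta_L$, and $\gamma=1/\lambda_L$.
- If $L$ is even, then $x=-e/\lambda_L$, so $\gamma=1/\lambda_L$ and $Y=L/\lambda_L$. Thus $F_j(Y)\ge F_i(Y)=\delta_L$.

In both cases $\Delta^2=\delta_L$ and $\gamma=1/\lambda_L$.

*Uniqueness.* Replace each point $y$ by $y+\beta c(y)$, where $c(y)\in\{a,b\}$ is its centroid and $\beta>0$. The collapsed configuration $(c(y))$ has total variance one. It therefore satisfies (S.1), strictly for every nontrivial $T$ other than $A$ and $B$. By the triangle inequality, $(A,B)$ is the unique optimal split of the new configuration. The two ratios in the lemma converge to $\Gamma_L$ and $\Gamma_L\delta_L$ as $\beta\to0$.

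Finally, add $m-2$ centres on the first axis, far from each other and from the rest. They are singletons in any optimal grouping. ∎

## S.4 Proof of Theorem 2

Put $R^2=J_{m-1}$ and $\nu^2=\sigma^2(1+\sqrt{p/n})$, so that $\nu=o(R)$. Let $\kappa=\sigma^2p$ under Assumption 2 and $\kappa=0$ under Assumption 3. Let $V$ be the projection onto the span of the centres. Then

$$\|EV\|_F=O_P(\sigma\sqrt n),\qquad\|EE^T-\kappa I\|=O_P(n\nu^2).$$

The first bound follows from Markov's inequality. In the Gaussian case the second is Theorem 4.6.1 of Vershynin (2018). Under Assumption 3 it follows from Latała (2005), which gives $\mathbb E\|E\|\le C\sigma(\sqrt n+\sqrt p)$ for independent centred entries with fourth moments $O(\sigma^4)$.

With $M=XX^T-\kappa I$, it follows that, uniformly in $u\in\mathbb R^n$,

$$\big|u^TMu-\|P^Tu\|^2\big|\le O_P(\sigma\sqrt n)\|u\|\|P^Tu\|+O_P(n\nu^2)\|u\|^2. \tag{S.5}$$

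**Step 1: a solution is nearly optimal without noise.** For a partition $\mathcal S$ into $m$ cells, let $\Pi$ project onto the span of the cell indicators. Its noiseless cost is $J(\mathcal S)=\|(I-\Pi)P\|_F^2/n$. Its actual cost, multiplied by $n$, is

$$nJ(\mathcal S)+2\langle(I-\Pi)P,EV\rangle-\operatorname{tr}\{\Pi(EE^T-\kappa I)\}+\|E\|_F^2-m\kappa.$$

Up to a term free of $\mathcal S$, the cost is therefore $J(\mathcal S)+O_P(\sigma)\sqrt{J(\mathcal S)}+O_P(\nu^2)$, uniformly in $\mathcal S$. Comparing with an optimal grouping, every solution satisfies

$$J(\mathcal S)\le J_m+\zeta R^2,\qquad\zeta=o_P(1).$$

**Step 2: a solution is close to a grouping.** Assigning points to their nearest centroid shows that $J_m$ is also the least noiseless cost over all partitions of the observations into at most $m$ cells. The same holds for $m-1$.

Suppose $\zeta\le1/(2K)$, and let $c_1,\dots,c_m$ be the noiseless centroids of $\mathcal S$. By (2), merging two cells raises the noiseless cost by at least $R^2/(2K)$. The increase is at most $\|c_s-c_{s'}\|^2/4$. Hence

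$$\|c_s-c_{s'}\|^2\ge2R^2/K. \tag{S.6}$$

Let $c_{s(k)}$ be a centroid nearest to $\theta_k$. Suppose that a cell $s\ne s(k)$ contains $yn>0$ points of $C_k$. By (S.6), $\|\theta_k-c_s\|^2\ge R^2/(2K)$, so that cell also contains other points.

Moving the $yn$ points to cell $s(k)$ does not raise the cost at the old centroids. Recentring cell $s$ then saves at least $y^2\|\theta_k-c_s\|^2$. Therefore $y^2\le2K\zeta$.

The assignment $\pi:k\mapsto s(k)$ has cost at most $J(\mathcal S)<J_{m-1}$, so it has $m$ nonempty groups. Thus, with high probability, every solution differs from some $\pi\in\mathcal O_\eta$ on $o_P(n)$ observations.

**Step 3: geometry of $\mathcal O_\eta$.** Fix a triple of $\pi\in\mathcal O_\eta$. As in Step 2, merging $A$ and $B$ costs at least $R^2/(2K)$, and $D^2\ge2R^2/K$. Any other split of $A\cup B$ improves the cost by at most $\eta R^2$. So (S.1) holds with its right side multiplied by $1+2K\eta$.

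The derivation of (S.2) now gives $2fw\gamma\ge w^2-K\eta/2\ge w^2/2$. Also $\alpha_0\|\theta_k-a\|^2\le J(\pi)\le R^2$. Altogether,

$$\gamma\ge\alpha_0D/4,\qquad\|\theta_k-a\|+\|\theta_k-b\|\le CD,\qquad\nu=o(D). \tag{S.7}$$

**Step 4: a local expansion.** Solutions maximise $\Phi(\mathcal S)=\sum_{S\in\mathcal S}\mathbf 1_S^TM\mathbf 1_S/|S|$. Fix $\pi\in\mathcal O_\eta$, identify each group with its observations, and put $q_A=\mathbf 1_A/n_A$. For $i\in A$ and $B\neq A$, define

$$\psi_i(\cdot)=2(Mq_\cdot)_i-q_\cdot^TMq_\cdot,\qquad\xi_i(B)=\psi_i(A)-\psi_i(B).$$

Let $\mathcal S$ arise from $\pi$ by moving each $i$ in a set $H$ to another group $B_i$, where $|H|\le\alpha_0n/2$. Let $D_i$ be the value of $D$ for that move. Write $S_A$ for the new version of $A$, and set

$$u_A=\mathbf 1_{S_A}-|S_A|q_A=\sum_{i\in S_A\setminus A}(\mathbf 1_{\{i\}}-q_A)-\sum_{i\in A\setminus S_A}(\mathbf 1_{\{i\}}-q_A).$$

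Expanding the quadratic form gives the identity

$$\Phi(\mathcal S)-\Phi(\pi)=\sum_A\frac{u_A^TMu_A}{|S_A|}-\sum_{i\in H}\xi_i(B_i).$$

Here $\|u_A\|^2\le C|H|$. By (S.7) and Cauchy–Schwarz, $\|P^Tu_A\|^2\le C|H|\sum_HD_i^2$. Hence (S.5) gives, uniformly over such moves,

$$\Big|\Phi(\mathcal S)-\Phi(\pi)+\sum_{i\in H}\xi_i(B_i)\Big|\le\Big(\frac{C|H|}n+o_P(1)\Big)\sum_{i\in H}D_i^2.$$

There are boundedly many groupings and triples. With Steps 1 and 2, we obtain two criteria, each valid with high probability for any fixed $c>0$.

- **(H)** If $\min_{i\in C_k}\xi_i(B)\ge cD^2$ for all triples of all $\pi\in\mathcal O_\eta$, the NSP holds. Indeed, a solution with $H\ne\emptyset$ would be worse than its nearby grouping.
- **(F)** If each $\pi\in\mathcal O_\eta$ has a triple with $\min_{i\in C_k}\xi_i(B)\le-cD^2$, the NSP fails. Indeed, a solution that splits no cluster would lie in $\mathcal O_\eta$, and one move would improve it.

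**Step 5: the scores.** For $m=K$, essentially the same scores appear in Chen and Yang (2021). Fix a triple and put $q_k=\mathbf 1_{C_k}/|C_k|$. The average of $\xi_i(B)$ over $C_k$ is

$$(q_k-q_B)^TM(q_k-q_B)-(q_k-q_A)^TM(q_k-q_A).$$

By (S.5) and (S.7), this equals $2\gamma D+o_P(D^2)$. Let $v=X^T(q_A-q_B)$ and $\bar\epsilon_k=E^Tq_k$. For $i\in C_k$,

$$\xi_i(B)=2\gamma D+2\langle\epsilon_i-\bar\epsilon_k,v\rangle+o_P(D^2),$$

with a remainder that does not depend on $i$.

*Gaussian noise.* We have $v\sim N(a-b,\omega I_p)$, where $\omega=\sigma^2(n_A^{-1}+n_B^{-1})=o(D^2)$. The variable $\|v\|^2$ has mean $D^2+\omega p$ and variance at most $4\omega(D^2+\omega p)$. So $\|v\|^2=(1+o_P(1))(D^2+\omega p)$.

The vector $v$ is a function of the cluster means, and is therefore independent of the residuals $\epsilon_i-\bar\epsilon_k$. Given $v$, the inner products are distributed as i.i.d. $N(0,\sigma^2\|v\|^2)$ variables minus their average. Thus

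$$\min_{i\in C_k}\xi_i(B)=2\gamma D\Big\{1-(1+o_P(1))\frac{\sqrt{2\log n}}{\rho}\Big\}+o_P(D^2).$$

Since $\gamma\ge\alpha_0D/4$, criteria (H) and (F) prove (a) and (b).

*Sub-exponential noise.* Expanding the exponential gives $\mathbb Ee^{s\epsilon_{ij}/\sigma}\le1+s^2$ for $|s|\le1$. Hence, for every unit vector $u$,

$$\mathbb P(\langle\epsilon_i,u\rangle>y)\le e^{1-y/\sigma}. \tag{S.8}$$

The vector $v^{(i)}=v-\epsilon_i/n_A$ is independent of $\epsilon_i$. Since $\|E\|=O_P(\sigma\sqrt n)$, the quantities $\|v^{(i)}-(a-b)\|$, $\|\bar\epsilon_k\|$ and $\|\epsilon_i\|/\sqrt n$ are $O_P(\sigma)$, uniformly in $i$. So, uniformly over $C_k$,

$$\xi_i(B)=2\gamma D+2\langle\epsilon_i,v^{(i)}\rangle+o_P(D^2). \tag{S.9}$$

Apply (S.8) given $v^{(i)}$, and take a union bound. This gives

$$\min_i\langle\epsilon_i,v^{(i)}\rangle\ge-(1+o_P(1))D\sigma\log n.$$

Criterion (H) proves (c). ∎

## S.5 Proof of Theorems 3 and 4

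We have $J_{m-1}\ge\Delta^2/(2K)$, so the growth condition of Theorem 2 holds in all four statements.

*Stability of (S.3).* We claim that for some $\eta=\eta(K,\varepsilon)>0$, both bounds in (S.3) hold throughout $\mathcal O_\eta$ up to a factor $1+\varepsilon/2$.

If not, take counterexamples with $\eta\to0$ and fixed $|A|,|B|$, and normalise $A\cup B$ so that $G=1$. By Step 3 above, (S.1) holds up to the factor $1+2K\eta$. The points are therefore bounded, and so is $\Delta$. A subsequential limit satisfies (S.1) and has positive margin by (S.2). It violates (S.3), contradicting Lemma S.1.

*Theorem 3.* For equal sizes, $(n_A^{-1}+n_B^{-1})/D^2=K/(n\ell G)$. Hence, throughout $\mathcal O_\eta$,

$$\frac1{\rho^2}=\frac{\sigma^2}{\gamma^2}+\frac{\sigma^4Kp}{n\ell G\gamma^2}\le\Big(1+\frac\varepsilon2\Big)\Psi(\Delta^2),\qquad\Psi(y):=\frac{\sigma^2\Gamma_L}{y}+\frac{\sigma^4Kp\,\Gamma_L\delta_L}{nLy^2}.$$

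The positive solution of $\Psi(y)=1/(2\log n)$ is $y=\overline\Delta_m^{\,2}$. In (a), it follows that $\rho^2\ge\frac{1+\varepsilon}{1+\varepsilon/2}\,2\log n$, and Theorem 2(a) applies.

For (b), take the configuration of Lemma S.2 with $\varepsilon/2$ in place of $\varepsilon$, and scale it to the required $\Delta$. For small fixed $\eta$, the set $\mathcal O_\eta$ contains only the optimal grouping. Its distinguished triple has $\rho^{-2}\ge(1-\varepsilon/2)\Psi(\Delta^2)$. Thus $\rho^2\le\frac{1-\varepsilon}{1-\varepsilon/2}\,2\log n$, and Theorem 2(b) applies.

*Theorem 4.* Part (a) follows from the stability claim and Theorem 2(c).

For (b), scale the same configuration to the required $\Delta$. Then $\gamma\le(1-\varepsilon/2)\sigma\log n$ and $D\asymp\sigma\log n$. Put $\beta=\varepsilon/4$. Let each noise entry be Laplace with scale $(1-\beta)\sigma$ with probability $\beta$, and zero otherwise. Then $\mathbb Ee^{|\epsilon_{ij}|/\sigma}=2-\beta$.

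Let $i$ maximise $\epsilon_{i1}$ over $C_k$, so that $\epsilon_{i1}=(1-\beta+o_P(1))\sigma\log n$. The first coordinate of $v^{(i)}$ is $-D+O_P(\sigma)$. The index $i$ depends only on the first column, so the other coordinates contribute to $\langle\epsilon_i,v^{(i)}\rangle$ a term with second moment $O(\sigma^4p/n)$. By (S.9), with high probability,

$$\xi_i(B)=2D\{\gamma-(1-\beta)\sigma\log n\}+o_P(D^2)\le-cD^2.$$

Criterion (F) completes the proof. ∎

## S.6 Proof of Theorem 5

We may assume that $g=\widehat J_{m-1}-\widehat J_m>0$. Suppose $S$ meets $r\ge2$ cells. Summed over pairs $A,B$ of these cells, the numbers $|S\cap(A\cup B)|$ total $(r-1)|S|$, while the numbers $|A\cup B|$ total at most $(r-1)n$. Some pair therefore has

$$\frac{|S\cap(A\cup B)|}{|A\cup B|}\ge\frac{|S|}n.$$

Merging this pair raises the cost by at least $g$ and by at most $D^2/4$. So $D\ge2\sqrt g$.

Apply the consequence $\gamma\ge wD/2$ of (S.2) to $S\cap A$ and, symmetrically, to $S\cap B$. The two means lie on opposite sides of the bisector, at least $(|S|/n)D/2$ apart. Both belong to the convex hull of $\{y_i:i\in S\}$. ∎

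## S.7 Proof of Corollary 1

Put $r=\alpha_0^{3/2}d_m/5$. Since $\alpha_0\le1/2$, we have $r<0.08\,d_m$. The open balls of radius $d_m/2$ around the $m$ separated centres are disjoint. One of them therefore contains no centroid of an optimal $(m-1)$-means solution. Adding its centre as a new centroid gives

$$\widehat J_{m-1}-\widehat J_m\ge\alpha_0\{(d_m/2-r)^2-r^2\}>0.17\,\alpha_0d_m^2.$$

By Theorem 5, a split cluster would have diameter greater than $0.41\,\alpha_0^{3/2}d_m>2r$. This is impossible.

For sharpness, use the configuration of Lemma S.2, with $\alpha_0=1/K$ and any admissible $d_m\ge\Delta$. Set $y_i=\theta_{z_i}$, except that one point of $C_k$ is displaced by $(1+\varepsilon)\gamma$ in the direction of $b-a$.

Costs and centroids of groupings change by $O(1/n)$. For large $n$, the best grouping is thus unchanged, while the displaced point is strictly nearer the centroid of $B$ than that of $A$. So the NSP fails, and no constant above $\Gamma_L^{-1/2}$ can replace $\alpha_0^{3/2}/5$.

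For $m=\lceil(K+1)/2\rceil$ this bound is $O(\alpha_0^{3/2})$. The configuration then fits in $\mathbb R^{m-1}$, the dimension used by Jin et al. ∎

## S.8 Proof of Corollary 2

Let $y_i$ be $\sqrt n$ times the $i$-th row of the singular-vector matrix. That matrix has $m$ orthonormal columns, and a fit with $m-1$ cells has rank at most $m-1$. Hence $\widehat J_{m-1}\ge1$.

Some true cluster contributes at least $1/K$ to this cost. If every cluster has diameter at most $r$, adding a point of that cluster as a centroid gives $\widehat J_{m-1}-\widehat J_m\ge1/K-r^2$. By Theorem 5, it suffices to show that we may take $r\le\alpha_0/\sqrt{2K}$.

We leave out one row at a time, as in Zhang and Zhou (2022). Let $(s,u,v)$ be one of the top $m$ singular triples of $X$. With high probability $s\ge\sigma_m(P)/2\ge2\|E\|$, and $\|E\|/s=o_P(1)$.

Let $X_{-i}$ be $X$ without row $i$. Let $Q_i$ project onto the orthogonal complement of its top $K$ right singular vectors, with $Q_i=0$ if $p\le K$. Then $Q_i$ is independent of $\epsilon_i$. Since $P$ has rank at most $K$, we have $\|X_{-i}Q_i\|\le\|E\|$. Comparing $X_i$ with another row of its cluster gives $\|Q_iX_i\|\le3\|E\|$.

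Apply $Q_i$ to the identity $(s^2I-X_{-i}^TX_{-i})v=su_iX_i$. Since $Q_i$ commutes with $X_{-i}^TX_{-i}$,

$$\|Q_iv\|\le\frac{3s|u_i|\|E\|}{s^2-\|E\|^2}\le\frac{4\|E\||u_i|}s.$$

By (S.8), with high probability $\max_i\|(I-Q_i)\epsilon_i\|\le2\sqrt K\sigma\log n$. Since $su_i=\langle\theta_{z_i}+\epsilon_i,v\rangle$, we obtain, uniformly in $i$,

$$\sqrt n\,\Big|u_i-\frac{\langle\theta_{z_i},v\rangle}s\Big|\le\frac{2\sqrt{Kn}\,\sigma\log n}{s}+\frac{4\|E\|^2}{s^2}\sqrt n|u_i|\le\frac{\alpha_0}{3K}+o_P(1)\sqrt n|u_i|.$$

Each cluster contains an index with $\sqrt n|u_i|\le\alpha_0^{-1/2}$. The display therefore implies $\max_i\sqrt n|u_i|=O_P(1)$. So each coordinate of $y_i$ varies by at most $2\alpha_0/(3K)+o_P(1)$ within a cluster.

There are $m\le K$ coordinates. Hence, with high probability,

$$r\le\frac{2\alpha_0}{3\sqrt K}+o_P(1)<\frac{\alpha_0}{\sqrt{2K}}.\qquad∎$$
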